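# Simple Proofs of the Optimal Bounds for Fixed-Graph Multi-Attribution Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-graph differential privacy, an example may belong to several users, and a public hypergraph records the attribution. Arora and Zhang (2026) characterized the error of private mean estimation on every such hypergraph through a density profile $c_\beta$. We give a short, elementary proof of their characterization. Both directions come from one procedure, which repeatedly removes the examples of a user of largest degree. The lower bound invokes no earlier privacy lower bound, fingerprinting code, or fingerprinting lemma. Their role is played by Laplace's rule of succession, a ratio of two factorials. The proof also gives more: the lower bound has no logarithmic loss, and the upper bound is attained in polynomial time with no dependence on the maximum hyperedge size $r$. This removes the $r^2$ factor that Arora and Zhang left open. We also prove their other headline result, the $O(\min\{r^{1/k},h^{1/(k+1)}\})$-approximation for contribution bounding, by a single union bound.

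## 1 Introduction

Differential privacy [8] limits what a computation reveals about any one person. When a record concerns several people, as a message does, the records of different people overlap. Ganesh et al. [13] modeled this by a public hypergraph whose vertices are users and whose hyperedges carry private examples.

Arora and Zhang [3] developed the theory of this model. Their central result, which we take as their main theorem, is a pair of matching error bounds for mean estimation on every hypergraph [3, Theorems 5 and 6]. Their main combinatorial result is an approximation guarantee for contribution bounding [3, Theorem 1]. The proofs suggest three questions:

- Does the lower bound need the machinery of fingerprinting?
- Can one efficiently computable object give both error bounds?
- Do the two terms of the approximation ratio need separate arguments?

**Contributions.** We reprove all three theorems at full strength. The only privacy results we import are the guarantees of two standard noise distributions (Fact 1), and only the upper bound uses them.

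1. **Contribution Bounding (Section 3).** The proof in [3] couples the algorithm to sampling with replacement, studies two prefixes by separate Chernoff arguments, and corrects for repeated draws. We apply one union bound to the algorithm's own order. The success probability rises from $1/10$ to $1/2$.
2. **Error Lower Bounds (Section 4.1).** The proof in [3] builds groups of equal size and then invokes the one-way marginals bound of Bassily et al. [5], which rests on fingerprinting codes [7]. We argue from the definition of privacy, with groups of arbitrary sizes, and lose no logarithmic factor.
3. **Matching Upper Bounds (Section 4.2).** The proof in [3] uses an optimal subset for each $\beta$, and a separate efficient algorithm loses a factor $r^2$ [3, Theorem 8]. We show that one greedy subset serves every $\beta$ at once.

**Technical Overview.** There are three observations.

1. **Star removal gives both error bounds.** Remove the examples of a user of largest degree, $m$ times, and let $w_m$ be the fraction removed. If $m$ users are too few for private estimation, an error of order $w_m^2$ is unavoidable. The remaining degrees are at most $w_mn/m$, so the remaining examples can be summed with little noise.
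2. **Each record can be centered at its prediction from the others.** Under a simple distribution on $m$ records, the conditional mean of one record is $1/(m+1)$ times the sum of the rest. A private output has correlation at most some small $\eta$ with the prediction error. Its largest correlation $a$ with a record therefore satisfies $a\le\eta+\frac{m-1}{m+1}a$, so $a\le m\eta$. Accuracy requires $a$ to be a constant.
3. **Early draws barely change the weights.** Every LP weight is at most one. On a short prefix, sampling without replacement therefore at most doubles each probability, whatever the history.

### 1.1 Related Work

Fingerprinting lower bounds for privacy began with Bun et al. [7] and were simplified in [10, 6]. The shortest earlier proof we know for mean estimation is the one presented by Kamath and Ullman [15], which already avoids logarithmic losses for ordinary datasets. It centers the records at a hidden population mean and applies the fingerprinting lemma of [6], which is proved by differentiating in that mean and integrating by parts. Narayanan [16] gives a Bayesian form of fingerprinting for covariance estimation. Feldman et al. [12] obtain the mean estimation bound from a strong data processing inequality and a mutual-information bound for private algorithms.

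Our hard distribution is that of [6] with the population mean averaged out, and our comparison of two neighboring runs is the standard one [10, 15]. The step we have not seen elsewhere is centering at the leave-one-out conditional mean. It makes the fingerprinting lemma unnecessary and handles unequal weights at no cost. For pure privacy we use the volume argument of Hardt and Talwar [14].

Star removal is the classical greedy rule for maximum coverage. Arora and Zhang already extract stars and replicate records on them for their lower bounds, and we keep that embedding. With one user per example, Amin et al. [1] and Rameshwar and Tandon [17] cap contributions at an order statistic determined by the privacy budget. Our upper bound is a hypergraph counterpart of that rule. Fang et al. [11] also express error through the effect of deleting a few users.

The two approximation orders come from the rounding of packing programs [18, 4], where bounding each item's chance of rejection is the usual method. Exponential clocks were used to round hypergraph matchings by Anegg et al. [2]. The algorithm in Section 3 is that of [3], and only its analysis is ours.

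## 2 Preliminaries and Problem Formulation

**Notation.** Let $(V,E)$ be a hypergraph with $n\ge1$ nonempty hyperedges, possibly repeated, of maximum size $r$. For $S\subseteq E$, let $\deg_S(v)$ count the edges of $S$ containing $v$, and put $\Delta(S)=\max_v\deg_S(v)$. Let $B$ be the Euclidean unit ball in $\mathbb R^d$. Logarithms are natural.

**Definition 1 (Fixed-Graph DP [13]).** Datasets $X,X'\in B^E$ are *adjacent* if all edges on which they differ contain a common vertex. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-fixed-graph DP* if $\Pr[\mathcal A(X)\in O]\le \mathrm e^\varepsilon\Pr[\mathcal A(X')\in O]+\delta$ for all adjacent $X,X'$ and measurable $O$. Its mean estimation error is
$$\operatorname{err}(\mathcal A)=\sup_{X\in B^E}\mathbb E\Big\|\mathcal A(X)-\frac1n\sum_{e\in E}x_e\Big\|^2 .$$

**Definition 2 (Density Profile and Rate [3]).** For $\beta\in(0,1]$ and $D>0$, let
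$$c_\beta=\min_{\substack{\emptyset\ne S\subseteq E\\ |S|\ge(1-\beta)n}}\frac{\Delta(S)}{|S|},\qquad R(D)=\sup_{0<\beta\le1/2}\min\{\beta^2,c_\beta^2D\}.$$
The profile $c_\beta$ is nonincreasing in $\beta$ and lies in $[1/n,1]$.

**Fact 1 (Noise Addition).** *Put $D=d^2/\varepsilon^2$ if $\delta=0$ and $\varepsilon>0$. Put $D=d\log(1/\delta)/\varepsilon^2$ if $0<\delta\le \mathrm e^{-1}$ and $0<\varepsilon\le1$. If a statistic in $\mathbb R^d$ moves by at most $s$ between adjacent datasets, it can be released with $(\varepsilon,\delta)$-fixed-graph DP by adding independent centered noise $Z$ with $\mathbb E\|Z\|^2\le3s^2D$.*

For $\delta=0$, take $Z$ with density proportional to $\exp(-\varepsilon\|z\|/s)$, whose second moment is $d(d+1)s^2/\varepsilon^2$ [14]. For $\delta>0$, take Gaussian noise of variance $3s^2\log(1/\delta)/\varepsilon^2$ in each coordinate [9, Theorem A.1]. If $s=0$, take $Z=0$.

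## 3 Approximation Guarantee for Contribution Bounding

Fix an integer $k\ge1$. Contribution bounding asks for a largest $S\subseteq E$ with $\Delta(S)\le k$, and we write $\mathrm{OPT}$ for its size. Let $y\in[0,1]^E$ maximize $F=\sum_ey_e$ subject to $\sum_{e\ni v}y_e\le k$ for all $v$, so that $F\ge\mathrm{OPT}\ge1$. Let $V_{>k}=\{v:\deg_E(v)>k\}$ and $h=|V_{>k}|$.

> **Algorithm 1: LP-Guided Greedy [3]**
> 1. If $h=0$, return $E$.
> 2. Draw the edges of positive weight without replacement, each time with probability proportional to $y_e$. Append the other edges in any order.
> 3. Starting from $S=\emptyset$, scan this order and add each edge that keeps $\Delta(S)\le k$. Return $S$.

By memorylessness, step 2 is the same as sorting by independent exponential clocks of rates $y_e$, which is how [3] implements it.

**Theorem 1 (LP-Guided Greedy; [3, Theorem 1]).** *The output $S$ is always feasible and satisfies $|S|\ge\mathrm{OPT}/r$. It is optimal if $h=0$ or $y$ is integral. If $h\ge1$ and $A=\min\{r^{1/k},h^{1/(k+1)}\}$, then*
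$$\Pr\Big[|S|\ge\frac F{96A}\Big]\ge\frac12,\qquad \mathbb E|S|\ge\frac F{64A}.$$

*Proof sketch.* A rejected draw has a vertex that also lies in $k$ earlier draws. For each of the first $\lceil F/(48A)\rceil$ draws, a union bound over that vertex and those positions gives rejection probability at most $1/4$. The full proof is in Appendix A. □

## 4 Fundamental Limits for Private Mean Estimation

Both error bounds use the following procedure, which reads only the public hypergraph.

> **Algorithm 2: Star Removal**
> 1. Set $S_0=E$.
> 2. For $i=1,2,\dots$, choose a vertex $v_i$ of largest degree in $S_{i-1}$. Set $E_i=\{e\in S_{i-1}:v_i\in e\}$ and $S_i=S_{i-1}\setminus E_i$.

Once no edges remain, the later stars $E_i$ are empty. Write $w_m=(|E_1|+\dots+|E_m|)/n$ for the fraction removed in $m$ steps. Thus $w_0=0$ and $0<w_m\le1$ for $m\ge1$.

**Lemma 2 (Star Removal).** *For every integer $m\ge1$:*

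- *(a) $\Delta(S_{m-1})\le w_mn/m$.*
- *(b) $w_m\ge\min\{\beta,\,mc_\beta/2\}$ for $\beta\in(0,1/2]$.*
- *(c) $w_m\le\beta+mc_\beta$ for $\beta\in(0,1]$.*

*Proof.* (a) The sizes $|E_i|=\Delta(S_{i-1})$ are nonincreasing, so the $m$th is at most the average of the first $m$.

(b) If $w_m<\beta$, then $|S_{m-1}|\ge(1-\beta)n\ge n/2$. Hence $c_\beta\le\Delta(S_{m-1})/|S_{m-1}|\le2w_m/m$ by (a).

(c) Let $S$ attain $c_\beta$. At most $\beta n$ edges lie outside $S$, and each star contains at most $\Delta(S)\le c_\beta n$ edges of $S$. □

### 4.1 Error Lower Bounds

We first show that no weighted average of a few records can be estimated privately.

**Lemma 3 (Too Few Records).** *Fix $p_1,\dots,p_m\ge0$ with sum one, and write $\bar z=\sum_ip_iz_i$ for $z\in B^m$. Let $Y:B^m\to B$ be a randomized map that is $(\varepsilon,\delta)$-DP under changes of one record $z_i$, where $\varepsilon\le1$. Then $\sup_z\mathbb E\|Y(z)-\bar z\|^2$ is at least*

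- *(a) $1/72$, if $\delta=0$ and $m\varepsilon\le d$;*
- *(b) $1/3-2m\eta$, where $\eta=2\varepsilon/\sqrt d+4\delta$.*

*Proof sketch.* Part (a) compares volumes. Part (b) is the second observation of the Technical Overview. The full proof is in Appendix B.1. □

**Theorem 4 (Error Lower Bound; strengthens [3, Theorem 5]).** *Let $C=10^{-6}$, $0<\varepsilon\le1/50$, and $\beta\in(0,1/2]$. Every $(\varepsilon,\delta)$-fixed-graph DP algorithm satisfies*
$$\operatorname{err}(\mathcal A)\ge\begin{cases}C\min\{\beta^2,\ c_\beta^2d^2/\varepsilon^2\}&\text{if }\delta=0,\\[2pt] C\min\{\beta^2,\ c_\beta^2d/\varepsilon^2\}&\text{if }\delta\le c_\beta/100.\end{cases}$$

*Proof sketch.* Place the record $z_i$ on every edge of the star $E_i$. Lemma 3 gives error $\Omega(w_m^2)$ for a suitable $m$, and Lemma 2(b) bounds $w_m$ from below. See Appendix B.2. □

In [3], the second case assumes $\delta=o(c_\beta)$ and holds up to logarithmic factors. The other forms stated there follow at once. One may take the supremum over admissible $\beta$. Also, if $\operatorname{err}(\mathcal A)\le\alpha$ and $\beta=\sqrt{2\alpha/C}\le1/2$, then $C\beta^2>\alpha$, so the second term must attain the minimum. This gives the implicit bounds $\alpha\ge Cc_\beta^2d^2/\varepsilon^2$ and $\alpha\ge Cc_\beta^2d/\varepsilon^2$ in the respective cases.

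### 4.2 Matching Upper Bounds

**Theorem 5 (Error Upper Bound; strengthens [3, Theorem 6]).** *Let $\varepsilon,\delta,D$ be as in either case of Fact 1, and put $m=\lfloor\sqrt D\rfloor$. Release*
$$\mathcal A(X)=\frac1n\sum_{e\in S_m}x_e+Z,$$
*where $Z$ is the noise of Fact 1 for $s=2\Delta(S_m)/n$. This algorithm is $(\varepsilon,\delta)$-fixed-graph DP, and*
$$\operatorname{err}(\mathcal A)\le26(\beta^2+c_\beta^2D)\quad\text{for all }\beta\in(0,1],\qquad \operatorname{err}(\mathcal A)\le52R(D).$$

*Proof sketch.* By parts (a) and (c) of Lemma 2, the bias and the root mean square noise are both $O(\beta+c_\beta\sqrt D)$. See Appendix B.3. □

**Corollary 6 (Matching Rates).** *Let $0<\varepsilon\le1/50$. Under pure privacy, the optimal error on every hypergraph is $\Theta(R(d^2/\varepsilon^2))$. Under approximate privacy, put $D_0=d/\varepsilon^2$ and*
$$\beta^\star=\inf\{\beta\in(0,1/2]:\beta^2\ge c_\beta^2D_0\},$$
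*with $\beta^\star=1/2$ if the set is empty. If $0<\delta\le c_{\beta^\star}/100$, the optimal error lies between $CR(D_0)$ and $52\log(1/\delta)R(D_0)$.*

The proof is in Appendix B.4.

**Remark 1 (The $r^2$ Factor).** Computing $S_m$ takes at most $n$ greedy steps, so Theorem 5 is a polynomial-time guarantee with constants independent of $r$. It answers the question about the $r^2$ factor in [3, Section 5]. The hardness of contribution bounding is no obstacle, because the algorithm never has to meet a prescribed cap exactly.

## 5 Conclusion

The error of fixed-graph private mean estimation is governed by the fraction of examples that a few greedily chosen users cover. Those examples cannot be estimated privately, and the rest can be summed with comparable error. Under approximate privacy, a factor $\log(1/\delta)$ still separates the two bounds, as it does in [3]. We have not addressed the results of [3] on selection bias or i.i.d. testing.

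## References

[1] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. *ICML*, 2019.

[2] G. Anegg, H. Angelidakis, and R. Zenklusen. Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture. arXiv:2009.00697, 2020.

[3] R. Arora and K. Zhang. Optimal algorithms for fixed-graph multi-attribution privacy. *NeurIPS*, 2026.

[4] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8(24):533–565, 2012.

[5] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[6] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.

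[7] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[9] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[11] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

[12] V. Feldman, X. Lyu, and K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

[13] A. Ganesh, R. McKenna, H. B. McMahan, A. Smith, and F. Wu. It's my data too: Private ML for datasets with multi-user training examples. *ICML*, 2025.

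[14] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[15] G. Kamath and J. Ullman. A primer on private statistics. arXiv:2005.00010, 2020.

[16] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.

[17] V. A. Rameshwar and A. Tandon. Bounding user contributions for user-level differentially private mean estimation. arXiv:2502.04749, 2025.

[18] A. Srinivasan. Improved approximation guarantees for packing and covering integer programs. *SIAM Journal on Computing*, 29(2), 1999.

## A Detailed Proof for Contribution Bounding (Theorem 1)

**The randomized guarantee.** Put $t=1/(48A)$ and $m=\lceil tF\rceil$. Let $\ell_v=\sum_{e\ni v}y_e$, so that $\ell_v\le k$ and $\sum_v\ell_v\le rF$.

Since all weights are at most one, at least $\lceil F\rceil\ge m$ edges have positive weight. For the same reason, the weight removed before any of the first $m$ draws is at most $m-1<tF\le F/2$. Conditional on any history, each of these draws therefore contains $v$ with probability at most $2\ell_v/F$.

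Draw $i\le m$ is rejected only if some $v\in V_{>k}$ lies in it and in $k$ earlier draws. This is impossible unless $k\le m-1<tF$, so assume that inequality. Then
$$\frac1F\sum_{v\in V_{>k}}\ell_v\le\min\Big\{r,\frac{hk}F\Big\}\le\min\Big\{r,\frac hA\Big\}\le A^k,$$
where the last step holds because $r=A^k$ or $h=A^{k+1}$. Take a union bound over $v$ and the $k$ earlier positions, using $\binom Nk\le(3N/k)^k$:
$$\Pr[\text{draw $i$ is rejected}]\le\binom{m-1}k\sum_{v\in V_{>k}}\Big(\frac{2\ell_v}F\Big)^{k+1}\le\Big(\frac{3tF}k\Big)^k\Big(\frac{2k}F\Big)^k\,2A^k=\frac2{8^k}\le\frac14 .$$
So at most $m/4$ of the first $m$ draws are rejected in expectation, and $\mathbb E|S|\ge3m/4\ge F/(64A)$. By Markov's inequality, $|S|\ge m/2\ge F/(96A)$ with probability at least $1/2$.

**The deterministic guarantees.** Feasibility and the case $h=0$ are immediate. Let $U=\{v:\deg_S(v)=k\}$, and let $S'$ be the set of all edges that avoid $U$. No such edge is rejected, so $S'\subseteq S$. A feasible set has at most $k|U|$ edges meeting $U$, and $k|U|=\sum_{v\in U}\deg_S(v)\le r|S\setminus S'|$. Hence $\mathrm{OPT}\le|S'|+r|S\setminus S'|\le r|S|$.

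If $y$ is integral, its support is feasible and is scanned first. All of it is accepted, so $|S|\ge F\ge\mathrm{OPT}$. □

## B Detailed Proofs for the Error Bounds

### B.1 Proof of Lemma 3

**Part (a).** Let $u$ be uniform in $B$ and take $z=(u,\dots,u)$, so that $\bar z=u$. For each fixed $u$, change the $m$ records to zero one at a time. Averaging over $u$ gives
$$\Pr\big[\|Y(z)-u\|\le\tfrac16\big]\le \mathrm e^{m\varepsilon}\Pr\big[\|Y(0)-u\|\le\tfrac16\big]\le \mathrm e^d\,6^{-d}\le\tfrac12 .$$
The middle step compares volumes, using that $Y(0)$ is independent of $u$. The expected squared error is thus at least $\frac12\cdot\frac1{36}$.

**Part (b).** We draw random unit vectors $z_1,\dots,z_m\in\{\pm1/\sqrt d\}^d$. Independently in each coordinate, choose the number of plus signs uniformly from $\{0,\dots,m\}$, and then choose their positions uniformly. Write $z_{-i}$ for the records other than $z_i$.

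*The rule of succession.* In one coordinate, a given pattern with $q$ plus signs has probability $q!\,(m-q)!/(m+1)!$. If $z_{-i}$ shows $q$ plus signs there, the odds of plus to minus for $z_i$ are therefore $(q+1):(m-q)$. The expected sign is $(2q+1-m)/(m+1)$, and its numerator is the sum of the other $m-1$ signs. Thus
$$\mathbb E[z_i\mid z_{-i}]=\frac1{m+1}\sum_{j\ne i}z_j.\tag{1}$$
By symmetry, $\rho=\mathbb E\langle z_i,z_j\rangle$ is the same for all $i\ne j$. Taking the inner product of (1) with one such $z_j$ gives $\rho=(1+(m-2)\rho)/(m+1)$, so $\rho=1/3$. Since also $\|z_i\|=1$,
$$\mathbb E\|\bar z\|^2=\sum_{i,j}p_ip_j\,\mathbb E\langle z_i,z_j\rangle\ge\frac13.\tag{2}$$

*Privacy.* Fix $i$ and put $\xi=z_i-\mathbb E[z_i\mid z_{-i}]$. Let $z'$ be $z$ with $z_i$ replaced by zero. Set $T=\langle Y(z),\xi\rangle$ and $T'=\langle Y(z'),\xi\rangle$, both of which lie in $[-2,2]$.

Given $z_{-i}$, the vector $\xi$ is independent of $Y(z')$, and its coordinates are independent and centered with variance at most $1/d$. Hence $\mathbb ET'=0$ and $\mathbb E|T'|\le(\mathbb ET'^2)^{1/2}\le1/\sqrt d$.

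Apply privacy for each fixed $z$ and average. Since $\mathrm e^{\varepsilon}\le1+2\varepsilon$ and $\mathrm e^{-\varepsilon}\ge1-2\varepsilon$,
$$\Pr[T>t]\le(1+2\varepsilon)\Pr[T'>t]+\delta,\qquad \Pr[T<-t]\ge(1-2\varepsilon)\Pr[T'<-t]-\delta .$$
Subtracting and integrating over $t\in[0,2]$ gives
$$\mathbb ET\le\mathbb ET'+2\varepsilon\,\mathbb E|T'|+4\delta\le\eta.\tag{3}$$

*The largest correlation.* Let $a=\max_i\mathbb E\langle Y(z),z_i\rangle$. At a maximizing $i$, equations (1) and (3) give $a\le\eta+\frac{m-1}{m+1}a$. So $a\le(m+1)\eta/2\le m\eta$. With (2),
$$\mathbb E\|Y(z)-\bar z\|^2\ge\mathbb E\|\bar z\|^2-2\sum_ip_i\,\mathbb E\langle Y(z),z_i\rangle\ge\frac13-2m\eta.\qquad\square$$

### B.2 Proof of the Error Lower Bound (Theorem 4)

Fix $m\ge1$. For $z\in B^m$, let $X(z)$ carry $z_i$ on every edge of $E_i$ and zero on $S_m$. Its mean is $w_m\bar z$, with weights $p_i=|E_i|/(w_mn)$. Let $Y(z)$ be the Euclidean projection of $\mathcal A(X(z))/w_m$ onto $B$.

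Changing $z_i$ alters only edges through $v_i$, so $Y$ is $(\varepsilon,\delta)$-DP. Projection does not increase the distance to $\bar z\in B$, so
$$\operatorname{err}(\mathcal A)\ge w_m^2\,\sup_z\mathbb E\|Y(z)-\bar z\|^2 .$$

If $\delta=0$, take $m=\lfloor d/\varepsilon\rfloor\ge d/(2\varepsilon)$. Lemmas 3(a) and 2(b) give
$$\operatorname{err}(\mathcal A)\ge\frac{w_m^2}{72},\qquad w_m\ge\frac14\min\Big\{\beta,\frac{c_\beta d}{\varepsilon}\Big\}.$$

If $\delta\le c_\beta/100$, then $\eta\le2/25<1/12$. Take $m=\lfloor1/(12\eta)\rfloor\ge1/(24\eta)$. Since $\eta\le4\max\{\varepsilon/\sqrt d,\,c_\beta\}$, Lemmas 3(b) and 2(b) give
$$\operatorname{err}(\mathcal A)\ge\frac{w_m^2}6,\qquad w_m\ge\min\Big\{\beta,\frac{c_\beta}{48\eta}\Big\}\ge\frac1{192}\min\Big\{\beta,\frac{c_\beta\sqrt d}\varepsilon\Big\}.$$
Both $72\cdot4^2$ and $6\cdot192^2$ are less than $1/C$. □

### B.3 Proof of the Error Upper Bound (Theorem 5)

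The set $S_m$ is public, and one user moves the statistic by at most $2\Delta(S_m)/n$. Fact 1 therefore gives privacy. The omitted edges cause a bias of norm at most $w_m$, so
$$\operatorname{err}(\mathcal A)\le w_m^2+12\Big(\frac{\sqrt D\,\Delta(S_m)}n\Big)^2 .$$
Fix $\beta\in(0,1]$ and put $b=\min\{1,\beta+c_\beta\sqrt D\}$. Since $m\le\sqrt D<m+1$, parts (a) and (c) of Lemma 2 give
$$w_m\le b,\qquad \frac{\sqrt D\,\Delta(S_m)}n\le\frac{\sqrt D}{m+1}\,w_{m+1}\le b .$$
Hence $\operatorname{err}(\mathcal A)\le13b^2\le26(\beta^2+c_\beta^2D)$.

Now let $\gamma=\sqrt{R(D)}\le1/2$. If $\gamma=1/2$, then $b\le2\gamma$. Otherwise, the definition of $R$ forces $c_\beta\sqrt D\le\gamma$ for every $\beta\in(\gamma,1/2]$. So $b\le\beta+\gamma$, and we let $\beta\downarrow\gamma$. In both cases $\operatorname{err}(\mathcal A)\le13(2\gamma)^2=52R(D)$. □

### B.4 Proof of the Matching Rates (Corollary 6)

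The pure case combines Theorem 5 with the supremum over $\beta$ in Theorem 4. The approximate upper bound follows from Theorem 5 and the inequality $R(LD_0)\le LR(D_0)$ for $L\ge1$, which holds term by term in the supremum.

For the approximate lower bound, note that $\beta^\star>0$ because $c_\beta\ge1/n$. Every $\beta<\beta^\star$ satisfies $\beta^2<c_\beta^2D_0$ and $\delta\le c_{\beta^\star}/100\le c_\beta/100$. Theorem 4 gives error at least $C\beta^2$ for each such $\beta$, and hence at least $C(\beta^\star)^2$.

It remains to check that $R(D_0)\le(\beta^\star)^2$. The terms with $\beta\le\beta^\star$ are clearly at most $(\beta^\star)^2$. If $\beta^\star<\beta'\le\beta\le1/2$, monotonicity of the profile gives $c_\beta^2D_0\le c_{\beta'}^2D_0\le(\beta')^2$. Letting $\beta'\downarrow\beta^\star$ bounds the remaining terms. □
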